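# Sparse Signomial Classification and Regression on Normalized Data: Tight Running Times under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Kim and Jeong proved that the column generation problem (CGP) of sparse signomial classification and regression is NP-hard. We study normalized instances, whose data lie in $[1,2]^n$ and whose exponent vectors range over a grid of arbitrary mesh in the unit $\ell_1$-ball. Let $\Lambda$ bound the total weight of the observations, and let $q\ge2$ be the least integer with $q!\ge\Lambda$. Under Gap-ETH, for all sufficiently large $\Lambda$ and small $\varepsilon$, solving CGP to accuracy $\varepsilon$ requires time $N^{\Omega(q^3/\varepsilon)}$ on inputs of length $N$. A grid algorithm attains time $N^{O(q^3/\varepsilon)}$. For weights at most one and a fixed small accuracy, the optimal exponent is $(\log N)^{3+o(1)}$ under ETH alone. With no hypothesis, CGP is strongly NP-hard at constant total weight. These bounds extend to both training problems when accuracy is measured by a perturbation of the regularization coefficient. For regression they also hold for the usual approximation ratio.

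## 1 Introduction

A *signomial* is a linear combination of monomials with real exponents. Such a function describes a nonlinear relation explicitly in the input variables, which makes it useful as an interpretable predictor. Lee, Kim and Jeong [14] introduced *sparse signomial classification and regression* (SSCR), which fits a signomial by an $\ell_1$-regularized linear program with one column per exponent vector. Signomials have since been used for multi-class classification [12] and equation learning [15].

The linear program is solved by column generation. Theorem 1 of [14] states that the associated *column generation problem* (CGP) is NP-hard. Its proof uses exponent vectors of $\ell_1$-norm up to $n$, coordinates as small as $n^{-6}$, and a total weight that grows with the instance. The experiments of [14], in contrast, use exponent vectors of norm at most one, and some of them use data scaled to $[1,2]^n$. The theorem does not cover this setting, and it does not determine the cost of a given accuracy.

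Several related problems are known to be hard. Sidiropoulos, Karakasis and Konar [20] showed that finding the smallest entry of a tensor from a rank-two decomposition is NP-hard. For binary exponents CGP is a problem of this kind, but their instances contain very large numbers. NP-hardness is also known for minimum $\ell_1$-norm interpolation with neural network features [5] and for recognizing convex signomials [22].

On the algorithmic side, grid search is an approximation scheme for polynomials of fixed degree on the simplex [3, 7, 8]. See [2] for a recent extension and [17] for nonconvex problems with an $\ell_1$-constraint. These results do not give matching bounds for CGP.

Our aim is to strengthen the hardness theorem of [14] to a running-time lower bound that holds on normalized data and has the best possible exponent, up to a constant factor. Section 2 states the results and their hypotheses. Section 3 proves the lower bounds, section 4 gives the matching algorithm, and section 5 lists the remaining questions.

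## 2 An Overview of the Results

For $\mathbf x\in\mathbb R^n_{++}$, let $g_{\mathbf d}(\mathbf x)=\prod_jx_j^{d_j}$. With the parameters $d_{min}=-1$, $d_{max}=1$, $L=1$ of [14], the set of exponent vectors is
$$D=D_T=\{\mathbf d\in\Omega:T\mathbf d\in\mathbb Z^n\},\qquad \Omega=\{\mathbf d\in\mathbb R^n:\|\mathbf d\|_1\le1\}.$$
The positive integer $T$ is part of the input. We call an instance *normalized* if it uses this set and its observations $\mathbf x_1,\dots,\mathbf x_m$ lie in $[1,2]^n$. Then $0<g_{\mathbf d}(\mathbf x_i)\le2$ on $\Omega$. Observations may repeat. All input numbers are rational, and $N$ is the input length.

Our reductions start from *Gap-3SAT*. The input is a 3CNF formula with $M$ clauses in which each variable occurs in at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from *$\delta$-far* ones, in which every assignment violates at least $\delta M$ clauses. We use one theorem and two hypotheses.

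- For some constants $\delta,\Delta$, there is a polynomial-time reduction from 3SAT with $M_0$ clauses to Gap-3SAT with $M\le M_0(\log M_0)^{O(1)}$ [9, 19].
- *ETH* asserts that 3SAT cannot be solved in time $2^{o(M_0)}$ [13].
- *Gap-ETH* asserts that, for some constants $\delta,\Delta,c_*>0$, Gap-3SAT cannot be solved in time $O(2^{c_*M})$ [10, 16].

### 2.1 Results for Column Generation

Given signed weights $a_1,\dots,a_m$, CGP asks for the maximum over $D$ of
$$z(\mathbf d)=\sum_{i=1}^ma_ig_{\mathbf d}(\mathbf x_i).$$
Merging repeated points and separating the two signs gives the form used in [14]. The *weight* of the instance is $\sum_i|a_i|$.

Column generation stops when $|z|\le1$ on $D$. We therefore call $\mathbf d\in D$ an *$\varepsilon$-solution* if
$$z(\mathbf d)\ge\max_Dz-\varepsilon\max\{1,\max_D|z|\}.$$
For $\Lambda\ge1$, let $q=q(\Lambda)$ be the least integer $q\ge2$ with $q!\ge\Lambda$. For large $\Lambda$ we have $q=\Theta(\log\Lambda/\log\log\Lambda)$.

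**Theorem 1** *There are constants $\Lambda_0,\varepsilon_0,c_0>0$ such that the following statements hold for normalized instances of CGP, even if all $|a_i|$ are equal and $\sum_ia_i=0$.*

*(a) The problem is strongly NP-hard on instances of weight at most $\Lambda_0$.*

*(b) Assume Gap-ETH, and fix $\Lambda\ge\Lambda_0$ and $0<\varepsilon\le\varepsilon_0$. No algorithm finds $\varepsilon$-solutions of all instances of weight at most $\Lambda$ in time $O(N^{c_0q^3/\varepsilon})$.*

*(c) Assume ETH, and fix $0<\varepsilon\le\varepsilon_0$ and $0<\alpha<1$. No algorithm finds $\varepsilon$-solutions of all instances with $|a_i|\le1$ in time $N^{O((\log N)^{3-\alpha})}$.*

### 2.2 Results for Classification and Regression

For $I\subseteq D$ and $t\ge1$, define
$$V_I(t)=\min\Big\{t\|\mathbf w\|_1+C\sum_{i=1}^m\ell_i(f(\mathbf x_i)):\ f=\sum_{\mathbf d\in I}w_{\mathbf d}g_{\mathbf d}+b\Big\}.$$
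In classification, $y_i=\pm1$ and $\ell_i(v)=\max\{0,1-y_iv\}$. In regression, $\ell_i(v)=\max\{0,|y_i-v|-\tau\}$, where $\tau>0$ is part of the input. The training problems (5) and (7) of [14] are the case $I=D$, $t=1$. We define their *weight* to be $Cm$.

Linear programming duality gives
$$V_I(t)=\max\Big\{H(\mathbf a):\ \mathbf a\in[-C,C]^m,\ \sum_ia_i=0,\ |z(\mathbf d)|\le t\text{ for }\mathbf d\in I\Big\}.\tag{1}$$
For regression, $H(\mathbf a)=\sum_i(y_ia_i-\tau|a_i|)$. For classification, $H(\mathbf a)=\sum_iy_ia_i$, and the constraints $y_ia_i\ge0$ are added.

An *$\varepsilon$-solution* of a training problem is a signomial with exponents in $D$ whose objective value, at $t=1$, is at most $V_D(1+\varepsilon)$. Since $V_D(1+\varepsilon)\le(1+\varepsilon)V_D(1)$, it is within a factor $1+\varepsilon$ of optimal.

**Theorem 2** *Statements (a)–(c) hold for normalized classification and regression, with $C\le1$ in place of $|a_i|\le1$. For regression, (b) and (c) hold even if only a solution within a factor $1+\varepsilon$ of optimal is required. For classification at weight at most $\Lambda_0$ and sufficiently small $\varepsilon$, that factor requires time $N^{\Omega(1/\varepsilon)}$ under Gap-ETH.*

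The next result shows that the exponents in (b) and (c) are sharp.

**Theorem 3** *Let $\Lambda\ge1$ and $0<\varepsilon\le1$. For normalized instances of CGP, classification or regression of weight at most $\Lambda$, an $\varepsilon$-solution can be found deterministically in time $N^{O(q^3/\varepsilon)}$. If all $|a_i|\le1$, or $C\le1$, time $N^{O((\log N)^3/\varepsilon)}$ suffices.*

### 2.3 Motivation and Significance

A standard way to prove an $N^{\Omega(k)}$ lower bound is to divide a formula into $k$ blocks and list the assignments of each block [6]. A quadratic form of Motzkin–Straus type [18] then detects inconsistent assignments, but with a gap of only about $1/k$. This leads to the exponent $1/\varepsilon$.

We enlarge the gap to about $r^3/k$ with a polynomial of degree less than $2r$. It is modelled on the quantum collision algorithm of Brassard, Høyer and Tapp [4]: sampling $r$ assignments gains a factor $r$, and a Fejér polynomial, in place of quantum search, gains a factor $r^2$. The use of collisions in reductions is familiar from birthday repetition [1].

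The polynomial must then be realized by data in $[1,2]^n$ of weight $r^{O(r)}$. The weight may not depend on $k$, although the gap tends to zero as $k$ grows. Zheng, Sakos and Varvitsiotis [22] convert polynomials to signomials by the substitution $t\mapsto(e^{ht}-1)/h$, whose coefficients grow as the required error shrinks. We use a difference formula of high order and prove that its error is small *relative to the distance of the polynomial from $\pm1$*. This removes the dependence on $k$.

For regression, the targets must be computed without knowing a satisfying assignment. We achieve this by splitting each truth value into two random bits. Feige and Kilian [11] used this kind of zero-knowledge property for the chromatic number.

Theorem 3 serves to establish tightness. It combines the sampling analysis of grid search [8] with an interpolation lemma of Zhandry [21].

## 3 A Reduction from Satisfiability

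Fix a rational $\delta\in(0,1)$ and an integer $\Delta\ge2$ for which the reduction of [9, 19] holds. When Gap-ETH is assumed, decrease $\delta$ and increase $\Delta$ so that they also serve for that hypothesis. Implicit constants may depend on $\delta$ and $\Delta$.

Let $\varphi$ be an instance of Gap-3SAT, and let $r,k$ be integers. Throughout this section,
$$\theta=\frac{\delta}{1000\Delta^2},\qquad r\ge\frac8\theta,\qquad \frac{r^3}\theta\le k\le M,\qquad B=\Big\lceil\frac Mk\Big\rceil.\tag{2}$$
In particular, $kB\le2M$.

### 3.1 Blocks and Labels

Divide the clauses into $k$ *blocks* of at most $B$ clauses. For each variable and each pair of distinct blocks containing it, join the two blocks by two parallel edges, called *twins*. This multigraph has maximum degree less than $6B\Delta$. Color its edges greedily with $P=12B\Delta$ colors so that each color class is a matching. Twins receive different colors.

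A *label* of a block consists of an assignment to its variables that satisfies its clauses, together with one bit for each incident edge. The bits on two twins must add up, modulo 2, to the value of their variable. If a block has no label, then $\varphi$ is unsatisfiable and the reduction stops.

Otherwise the labels of all blocks are the coordinates $j=1,\dots,n$ of our instance, and $n\le k2^{3B\Delta}$. Let $\beta(j)$ be the block of $j$. If this block has an edge of color $c$, the bit that $j$ assigns to it is the *$c$-bit* of $j$.

Two labels *clash in color $c$* if their blocks are joined by an edge of color $c$ and their $c$-bits differ. Set $K_c(j,j')=1$ if $\beta(j)=\beta(j')$ or if $j,j'$ clash in color $c$, and set $K_c(j,j')=0$ otherwise. The matrix $K_c$ is symmetric, and each of its rows is supported on at most two blocks.

For a probability vector $\mathbf p$ on the labels, let $\tilde{\mathbf p}$ be obtained by scaling every block of mass greater than $2/k$ down to mass $2/k$.

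**Lemma 1** *If $\varphi$ is $\delta$-far, then $\frac1P\sum_c\mathbf p^\top K_c\tilde{\mathbf p}\ge(1+10\theta)/k$ for every probability vector $\mathbf p$.*

**Proof** Let $p(\beta)$ be the mass of block $\beta$, and put $t_\beta=\min\{kp(\beta),2\}$. Both cases of the minimum give $kp(\beta)t_\beta=2kp(\beta)-1+(t_\beta-1)^2$. Hence, for every color, pairs of labels in the same block contribute
$$\frac1k+\frac1{k^2}\sum_\beta(t_\beta-1)^2.$$
Call a block *light* if $t_\beta<1/2$. If at least $\delta k/4$ blocks are light, this contribution is at least $(1+\delta/16)/k$, which suffices.

Otherwise the light blocks contain at most $\delta M/2$ clauses. In every other block, choose a label independently with probability proportional to $\tilde p_j$. Label $j$ is chosen with probability at most $2k\tilde p_j$.

Call a variable *disputed* if two chosen labels give it different values. Take an assignment that agrees with the chosen labels on all undisputed variables. Each clause that it violates lies in a light block or contains a disputed variable. Thus at least $\delta M/(2\Delta)$ variables are disputed, and each of them causes a clash on one of its own edges. Taking expectations gives
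$$\frac{\delta M}{2\Delta}\le2k^2\sum_c\ \sum_{(j,j')\text{ clash in }c}\tilde p_j\tilde p_{j'},$$
where the pairs are ordered. Since $\mathbf p\ge\tilde{\mathbf p}$, the clashing pairs contribute at least $\delta M/(4\Delta k^2P)\ge\delta/(96\Delta^2k)\ge10\theta/k$ to the average. QED.

### 3.2 Enlarging the Gap

Let $\mathcal T_l$ be the Chebyshev polynomial of degree $l$, and define
$$F(t)=\frac1{r^2}\sum_{s,s'=1}^r\mathcal T_{|s-s'|}(t),\qquad \kappa=F'(1)=\frac{r^2-1}6,\qquad \sigma=\frac{\kappa r}{2k}.$$
Then $\kappa\ge r^2/8$ and $r^3/(16k)\le\sigma\le\theta/12$. The identity
$$F(\cos\phi)=\frac{\sin^2(r\phi/2)}{r^2\sin^2(\phi/2)}$$
shows that $0\le F\le1=F(1)$ on $[-1,1]$, and that $F(1-w)\le2/(r^2w)$ for $0<w\le2$.

The classical bounds $|\mathcal T_l'|\le l^2$ and $|\mathcal T_l''|\le l^4/3$ give $|F'|\le\kappa$ and $|F''|\le\kappa r^2/3$ on $[-1,1]$. By the Chebyshev recurrence, the absolute values of the coefficients of $F$ sum to at most $3^r$.

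We also have
$$F(1-w)\le1-\kappa u\Big(1-\frac{r^2u}6\Big)\qquad\text{if }0\le u\le w\le2\text{ and }u\le3/r^2.\tag{3}$$
Indeed, the right side decreases on $[0,3/r^2]$ and is at least $3/4$ there. If $w\le3/r^2$, Taylor's theorem proves (3) for $u=w$, and hence for smaller $u$. If $w>3/r^2$, the left side is at most $2/3$.

Call a tuple $J=(j_1,\dots,j_r)$ of labels *transversal* if its blocks are distinct. Define
$$t_J(\mathbf d)=\sum_jd_j\Big(1-\frac12\sum_{s=1}^rK_c(j_s,j)\Big),\qquad 
\Phi_c(\mathbf d)=\sum_{J\text{ transversal}}d_{j_1}\cdots d_{j_r}F(t_J(\mathbf d)).\tag{4}$$
For transversal $J$, all coefficients of $t_J$ lie in $[0,1]$, because each row of $K_c$ meets at most two blocks. In particular, $|t_J|\le1$ on $\Omega$. Put
$$\mu(\mathbf d)=\sum_jd_j,\qquad \chi(\mathbf d)=\sum_{\beta(j)=\beta(j')}|d_j||d_{j'}|.$$
A *selection* is a vector with entry $1/k$ at one label of each block and zero elsewhere. Every selection belongs to $D_k$.

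**Lemma 2** *Let $\mathbf d\in\Omega$.*

*(i) For every color, $1-|\Phi_c(\mathbf d)|\ge\max\{\chi(\mathbf d),(1-\mu(\mathbf d))/12\}$.*

*(ii) If $\mathbf d$ is a selection with no clash in color $c$, then $\Phi_c(\mathbf d)\ge1-(1+\theta)\sigma$.*

*(iii) If $\varphi$ is $\delta$-far, then $\frac1P\sum_c|\Phi_c(\mathbf d)|\le1-(1-\theta)(1+10\theta)\sigma$.*

**Proof** (i) The first two labels of a transversal tuple lie in different blocks. Therefore $|\Phi_c|\le\|\mathbf d\|_1^2-\chi\le1-\chi$.

Also, $t_J(\mathbf d)\le\sum_j\max\{d_j,0\}\le(1+\mu)/2$. Applying (3) with $u=(1-\mu)/r^2$ gives $F(t_J)\le1-2\kappa u/3\le1-(1-\mu)/12$. The same bound follows for $|\Phi_c|$.

(ii) For a transversal tuple in the support of $\mathbf d$, we have $t_J=1-r/(2k)$, so $F(t_J)\ge1-\sigma$. A tuple of $r$ independent samples from $\mathbf d$ fails to be transversal with probability at most $r^2/(2k)\le8\sigma/r\le\theta\sigma$.

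(iii) We may assume $\mathbf d\ne\mathbf 0$. Set $p_j=|d_j|/\|\mathbf d\|_1$. For every tuple $J$, put
$$u_J=\frac12\sum_{s=1}^r(K_c\tilde{\mathbf p})_{j_s}\le\frac{2r}k\le\frac{2\theta}{r^2}.$$
If $J$ is transversal, then $t_J(\mathbf d)\le t_J(\mathbf p)\le1-u_J$. By (3), $F(t_J(\mathbf d))\le1-(1-\theta)\kappa u_J$. This upper bound is nonnegative for all tuples, so we may sum over all of them:
$$|\Phi_c(\mathbf d)|\le\sum_Jp_{j_1}\cdots p_{j_r}\big(1-(1-\theta)\kappa u_J\big)=1-(1-\theta)\sigma k\,\mathbf p^\top K_c\tilde{\mathbf p}.$$
Now average over $c$ and apply Lemma 1. QED.

### 3.3 From Polynomials to Observations

The next lemma realizes $\Phi_c$ with a weight that depends only on $r$.

**Lemma 3** *For each color $c$, one can construct in time $(2^Bk^r)^{O(1)}$ a sum $z_c(\mathbf d)$ of $k^{O(r)}$ terms $a\,g_{\mathbf d}(\mathbf x)$, with rational $a,\mathbf x$ and weight at most $r^{13r}$, such that*
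$$|z_c(\mathbf d)-\Phi_c(\mathbf d)|\le\theta\,(1-|\Phi_c(\mathbf d)|)\qquad(\mathbf d\in\Omega).\tag{5}$$
*The terms come in pairs with opposite coefficients. Each point lies in $[3/4,5/4]^n$, and its $j$th coordinate depends only on the block and the $c$-bit of $j$.*

**Proof** *Step 1: equality tests.* We define three maps from the labels to $U=\{1,\dots,k\}\times\{0,1,2\}$. Let $\pi_0(j)=(\beta(j),2)$. If $\beta(j)$ is joined to $\beta'$ in color $c$ and $j$ has $c$-bit $t$, let
$$\pi_1(j)=(\beta(j),t),\qquad \pi_2(j)=(\beta',1-t).$$
Otherwise let $\pi_1(j)=(\beta(j),0)$ and $\pi_2(j)=(\beta(j),2)$. The value of any one of these maps determines $\beta(j)$. With brackets denoting indicators,
$$K_c(j,j')=[\pi_0(j)=\pi_0(j')]+[\pi_1(j)=\pi_2(j')].$$

The indicator that $J$ is transversal equals the determinant of the $r\times r$ matrix with entries $[\pi_0(j_s)=\pi_0(j_{s'})]$. Expand this determinant, the polynomial $F$, and the powers of $t_J$ in (4). This writes $\Phi_c$ as a linear combination of $r^{O(r)}$ polynomials of the form
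$$\sum_{j_1,\dots,j_h}d_{j_1}\cdots d_{j_h}\prod_{\text{tests}}[\pi(j_s)=\pi'(j_{s'})],\qquad r\le h<2r.\tag{6}$$
Each has at most $2r$ tests. A test involves two *different* positions $s,s'$ and maps $\pi,\pi'\in\{\pi_0,\pi_1,\pi_2\}$. The absolute values of the coefficients sum to at most $3^rr!(r+1)^r\le r^{3r}$. The terms without tests add up to $\mu^rF(\mu)$.

*Step 2: products of linear forms.* Embed $U$ in a vector space over $\mathbb F_2$ with at most $6k$ elements. For a uniformly random vector $\xi$ in this space,
$$[u=u']=\mathbb E\,(-1)^{\xi\cdot u}(-1)^{\xi\cdot u'}.$$
Use an independent $\xi$ for each test. Then (6) equals $\mathbb E\prod_{s=1}^hL_s(\mathbf d)$, where the coefficient of $d_j$ in the linear form $L_s$ is the product of the signs $(-1)^{\xi\cdot\pi(j)}$ attached to position $s$. This expectation is an average over at most $(6k)^{2r}$ outcomes, and $|L_s|\le1$ on $\Omega$.

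If position $s$ occurs in no test, then $L_s=\mu$. If it occurs in a test, the coefficient of $d_jd_{j'}$ in $\mathbb E L_s^2$ is a nonempty product of indicators $[\pi(j)=\pi(j')]$. This product vanishes unless $\beta(j)=\beta(j')$. Hence
$$\mathbb E\,L_s(\mathbf d)^2\le\chi(\mathbf d).\tag{7}$$

*Step 3: an exponential sum close to the identity.* Let $\lambda=1+r^{-3}$ and $\eta=\ln\lambda$. We use the central difference formula
$$\Psi(v)=\sum_{0<|l|\le r}\frac{(-1)^{l-1}\binom{2r}{r+l}}{l\binom{2r}r}\,e^{lv},\qquad \psi(t)=\frac{\Psi(\eta t)}{\Psi(\eta)}.$$
The function $\Psi$ is odd, and the binomial theorem gives
$$\Psi'(v)=1-(-1)^r\binom{2r}r^{-1}\big(2\sinh(v/2)\big)^{2r}.$$
Since $2\sinh(\eta/2)\le r^{-3}$, we have $|\Psi'-1|\le r^{-6r}$ on $[-\eta,\eta]$. With $\zeta=r^{-4r}$, it follows that $|\psi'-1|\le\zeta$ on $[-1,1]$. As $\psi$ is odd and $\psi(1)=1$, it maps this interval to itself, and
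$$|\psi(t)-t|\le\zeta\min\{|t|,1-t\}.\tag{8}$$
Moreover, $\psi(t)$ is a rational combination of the $2r$ functions $\lambda^{lt}$. Since $\Psi(\eta)\ge r^{-3}/4$, the absolute values of its coefficients sum to at most $8r^4\le r^5$.

*Step 4: substitution.* Define $z_c$ by replacing every $L_s$ with $\psi(L_s)$ and expanding. Each resulting exponential $\lambda^{\sum_sl_sL_s(\mathbf d)}$ equals $g_{\mathbf d}(\mathbf x)$ for a point whose coordinates are integer powers of $\lambda$, with exponents at most $2r^2$ in absolute value. Thus $|\ln x_j|\le2/r$, and $\mathbf x\in[3/4,5/4]^n$. The coordinate $x_j$ depends only on $\pi_0(j),\pi_1(j),\pi_2(j)$, hence only on the block and the $c$-bit.

There are $k^{O(r)}$ terms, of total weight at most $r^{3r}(r^5)^{2r}=r^{13r}$. Changing $l_1$ to $-l_1$ pairs terms with opposite coefficients.

It remains to bound the error. If a polynomial (6) has a test on positions $s,s'$, then (8) gives
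$$\Big|\prod_{i=1}^h\psi(L_i)-\prod_{i=1}^hL_i\Big|\le\big((1+\zeta)^{2r}-1\big)\prod_{i=1}^h|L_i|\le4r\zeta\,|L_sL_{s'}|.$$
By (7) and the Cauchy–Schwarz inequality, the expectation of this error is at most $4r\zeta\chi$.

The terms without tests change from $\mu^rF(\mu)$ to $\psi(\mu)^rF(\psi(\mu))$. The derivative of $t^rF(t)$ is bounded on $[-1,1]$ by $r+\kappa\le r^2$, so (8) bounds this change by $r^2\zeta(1-\mu)$. Lemma 2(i) now yields
$$|z_c-\Phi_c|\le4r^{3r+1}\zeta\chi+r^2\zeta(1-\mu)\le(4r^{3r+1}+12r^2)\,\zeta\,(1-|\Phi_c|).$$
Finally, $(4r^{3r+1}+12r^2)\zeta\le1/r\le\theta$. QED.

We now combine the colors and make all weights equal in absolute value.

**Proposition 1** *Assume (2), and put $\gamma=\theta r^3/(8k)$. In time $(2^Bk^r)^{O(1)}$, one can either detect that $\varphi$ is unsatisfiable or construct a normalized instance with $T=k$ and*
$$|a_i|=C\le1,\qquad\sum_ia_i=0,\qquad Cm\le r^{14r},\qquad \max_\Omega|z|\le2.$$
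*The instance comes with real numbers $v_i$, computable to any given number of bits in polynomial time, such that $\sum_ia_iv_i\ge1+\gamma$. In addition:*

*(i) If $\varphi$ is satisfiable, there is a random $\mathbf d^*\in D$ with $\mathbb E\,g_{\mathbf d^*}(\mathbf x_i)=v_i$ for all $i$. In particular, $\max_Dz\ge1+\gamma$.*

*(ii) If $\varphi$ is $\delta$-far, then $|z|\le1$ on $\Omega$.*

**Proof** In $\frac1P\sum_cz_c$, multiply every point by $3/2$ and every coefficient by $2/3$. The points now lie in $[1,2]^n$, and the sum becomes
$$\bar z(\mathbf d)=\sum_{i=1}^{\bar m}\bar a_ig_{\mathbf d}(\mathbf x_i)=(3/2)^{\mu(\mathbf d)-1}\,\frac1P\sum_cz_c(\mathbf d).$$
By (5), $|z_c|\le1-(1-\theta)(1-|\Phi_c|)$. Since $\mu\le1$, we obtain $|\bar z|\le1$ on $\Omega$. If $\varphi$ is $\delta$-far, Lemma 2(iii) improves this to
$$|\bar z|\le1-(1-\theta)^2(1+10\theta)\sigma\le1-(1+7\theta)\sigma.\tag{9}$$

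For each color $c$, define a random selection $\mathbf d^c$ as follows. Toss an independent fair coin for each edge of color $c$. At both ends of the edge, take the first label whose $c$-bit equals the outcome. Such a label exists because the bit on the twin can be adjusted. In every other block, take the first label.

For a term $i$ of color $c$, put $v_i=\mathbb E\,g_{\mathbf d^c}(\mathbf x_i)$. By independence, this is a product of at most $k$ factors, each an average of at most two $k$th roots of rational numbers. It can therefore be computed as claimed. The selection $\mathbf d^c$ has no clash in color $c$, and $\mu(\mathbf d^c)=1$. Lemma 2(ii) and (5) give
$$\sum_i\bar a_iv_i=\frac1P\sum_c\mathbb E\,z_c(\mathbf d^c)\ge1-(1+\theta)^2\sigma\ge1-(1+3\theta)\sigma.\tag{10}$$

Suppose that $\varphi$ has a satisfying assignment. For every pair of twins, choose independently and uniformly two bits whose sum is the value of their variable, and use these bits at both ends. Together with the assignment, this defines a random selection $\mathbf d^*$.

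Twins have different colors, so the bits on the edges of any one color $c$ are independent and uniform. The $c$-bits of $\mathbf d^*$ and $\mathbf d^c$ thus have the same joint distribution. By the last assertion of Lemma 3, $\mathbb E\,g_{\mathbf d^*}(\mathbf x_i)=v_i$ for every $i$.

Finally, put $C_0=\theta\sigma/(2\bar m)$. Replace term $i$ by $\lfloor|\bar a_i|/C_0\rfloor$ copies, each with coefficient $C_0\operatorname{sign}\bar a_i$ and the same $v_i$. This changes $\bar z$ and the sum in (10) by at most $2\bar mC_0=\theta\sigma$. The pairing in Lemma 3 ensures that the new coefficients sum to zero.

Divide all coefficients by $\nu=1-(1+6\theta)\sigma$, so that $C=C_0/\nu\le1$. Then (9) gives (ii), and (10) gives
$$\sum_ia_iv_i\ge\frac{1-(1+4\theta)\sigma}\nu\ge1+2\theta\sigma\ge1+\gamma.$$
Also $|z|\le(1+\theta\sigma)/\nu\le2$ on $\Omega$, and $Cm\le r^{13r}/\nu\le r^{14r}$. The number of observations is at most $r^{13r}/C_0\le Bk^{O(r)}$, and each number has $O(r^2\log k+\log B)$ bits. This proves the time bound. QED.

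### 3.4 The Lower Bounds

**Proof of Theorem 1** Let $r_0=\lceil8/\theta\rceil$ and $\Lambda_0=r_0^{14r_0}$. We may assume throughout that $M$ is sufficiently large.

For (a), apply Proposition 1 with $r=r_0$ and $k=M$. Then $B=1$, the construction takes polynomial time, and all numerators and denominators are polynomially bounded in $M$. The optimum is at least $1+\gamma$ for satisfiable formulas and at most $1$ for $\delta$-far formulas, with $\gamma=\Omega(1/M)$.

For (b) and (c), take $\varepsilon_0\le\theta^2/64$. Given $r\ge r_0$ and $\varepsilon\le\varepsilon_0$, set
$$k=\Big\lfloor\frac{\theta r^3}{32\varepsilon}\Big\rfloor.\tag{11}$$
Then $k\ge\theta r^3/(64\varepsilon)\ge r^3/\theta$ and $\gamma\ge4\varepsilon$. As $|z|\le2$, an $\varepsilon$-solution has value at least $1+2\varepsilon$ in the satisfiable case. Its value is at most $1$ in the $\delta$-far case. Evaluating it to within $\varepsilon/2$ therefore solves Gap-3SAT.

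For (b), let $r$ be the largest integer with $r^{14r}\le\Lambda$. Since
$$(15(r+1))!\ge(r+1)^{14(r+1)}>\Lambda,$$
we have $q\le30r$. Hence $k\ge c_1q^3/\varepsilon$ for a constant $c_1>0$.

With $r$ and $k$ fixed, the input length and the time for construction and evaluation are $O(2^{c_2M/k})$, where $c_2$ does not depend on $\Lambda$ or $\varepsilon$. An algorithm as in (b) would solve Gap-3SAT in time
$$O\big(2^{c_2M/k}+2^{c_0c_2M/c_1}\big).$$
For sufficiently small constants $c_0$ and $\varepsilon_0$, this contradicts Gap-ETH.

For (c), let $r=\lceil M^{1/4}\rceil$. Then $k=\Theta(M^{3/4})$ and $B=O(r)$, so the construction time and $N$ are at most $2^{O(r\log r)}$. An algorithm as in (c) would solve Gap-3SAT in time $\exp(M^{1-\alpha/4+o(1)})$. Since we may take $M\le M_0(\log M_0)^{O(1)}$, this contradicts ETH. QED.

**Proof of Theorem 2** Use the observations and the number $C$ from Proposition 1.

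For classification, set $y_i=\operatorname{sign}a_i$. If $\varphi$ is $\delta$-far, then $\mathbf a$ is feasible in (1) for $t=1$, so $V_D(1)\ge Cm$.

If $\varphi$ is satisfiable, take $\mathbf d\in D$ with $z(\mathbf d)\ge1+\gamma$ and let $f=g_{\mathbf d}/2$. Since $|f(\mathbf x_i)|\le1$, each loss equals $1-y_if(\mathbf x_i)$. Therefore
$$V_D(t)\le Cm+(t-1-\gamma)/2.\tag{12}$$
At $t=1$, the two cases are separated by $\gamma/2$. If $\gamma\ge4\varepsilon$, every $\varepsilon$-solution in the satisfiable case has value at most $Cm-3\varepsilon/2$.

For regression, let $\tau=\gamma/(4Cm)$, and let $y_i$ be an integer multiple of $\tau$ with $|y_i-v_i|\le\tau$. If $\varphi$ is satisfiable, the signomial $f=\mathbb E\,g_{\mathbf d^*}$ has coefficient norm one and zero loss, so $V_D(1)\le1$. If $\varphi$ is $\delta$-far, (1) gives
$$V_D(1)\ge\sum_ia_iv_i-2\tau Cm\ge1+\gamma/2.$$
When $\gamma\ge4\varepsilon$, a solution within a factor $1+\varepsilon$ of optimal distinguishes the two cases.

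The choices of $r$ and $k$ in the preceding proof now give (a)–(c) for both problems, including the stronger assertion for regression.

For the last assertion, let $\varepsilon\le\varepsilon_0/\Lambda_0$, take $r=r_0$, and use $\Lambda_0\varepsilon$ in place of $\varepsilon$ in (11). Then $k=\Theta(1/\varepsilon)$, and (12) gives $V_D(1)\le(1-2\varepsilon)Cm$ in the satisfiable case. A factor $1+\varepsilon$ again distinguishes the cases, and the argument for (b) applies. QED.

## 4 A Matching Algorithm

The algorithm replaces $D$ by a coarser grid. Its analysis needs the following lemma, which is due to Zhandry [21] up to the value of the constant. We include a proof of the version that we use.

**Lemma 4** *Let $h$ be a polynomial of degree at most $q$ with $|h(1/k)|\le W$ for all positive integers $k$. Then $|h(1/k)-h(0)|\le27q^3W/k$ for all such $k$.*

**Proof** Put $A=4q^3$. By continuity $|h(0)|\le W$, which settles the case $k<A$.

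For $1\le j\le q$, let $k_j=\lfloor A/j^2\rfloor$. If $i\ne j$, then $|A/i^2-A/j^2|\ge A/(ij^2)\ge4q^2/j^2$. Hence
$$|k_i-k_j|\ge\Big(1-\frac{j^2}{4q^2}\Big)\Big|\frac A{i^2}-\frac A{j^2}\Big|.$$
On $[0,1/A]$, the Lagrange basis polynomial for the node $1/k_j$ is bounded in absolute value by
$$\prod_{i\ne j}\frac{k_j}{|k_i-k_j|}\le e^{j^2/(2q)}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=2e^{j^2/(2q)}\prod_{i=1}^j\Big(1-\frac j{q+i}\Big)\le2.$$
The polynomial $(h(t)-h(0))/t$ has degree less than $q$, and its absolute value at $1/k_j$ is at most $2Wk_j$. Interpolation bounds it on $[0,1/A]$ by $4WA\sum_jj^{-2}\le27q^3W$. QED.

Let $k_0=\lceil168q^3/\varepsilon\rceil$. If $T\le k_0$, set $D'=D$. Otherwise set
$$s=\lfloor T/k_0\rfloor,\qquad k=\lfloor T/s\rfloor,\qquad D'=\frac{ks}TD_k.\tag{13}$$
In the second case, $k_0\le k<2k_0$ and $1-1/k_0\le ks/T\le1$. In both cases, $D'\subseteq D$ and $|D'|\le(2n+1)^{2k_0}$.

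**Lemma 5** *Let $0<\varepsilon\le1$. For a normalized instance of weight at most $\Lambda$, put $\omega'=\max\{1,\max_{D'}|z|\}$. Then*
$$\max_Dz\le\max_{D'}z+\varepsilon\omega',\qquad \max_D|z|\le(1+\varepsilon)\omega'.$$

**Proof** We may assume $T>k_0$. Let $\omega=\max\{1,\max_\Omega|z|\}$ and $\rho=\ln2$. Since $l\rho^l\le1$ for $l\ge3$,
$$\Lambda\sum_{l>q}\frac{l^2\rho^l}{l!}\le\Lambda\sum_{l>q}\frac1{(l-1)!}\le2.\tag{14}$$
Let $\mathbf u_i$ be the coordinatewise logarithm of $\mathbf x_i$, and let $R(v)=\sum_{l>q}v^l/l!$. Write $z=z_1+z_2$, where $z_2(\mathbf d)=\sum_ia_iR(\mathbf u_i\cdot\mathbf d)$. Then $z_1$ is a polynomial of degree at most $q$.

By (14), each of $\Lambda|R|$, $\Lambda\rho|R'|$ and $\Lambda\rho^2|R''|$ is at most $2$ on $[-\rho,\rho]$. In particular, $|z_1|\le3\omega$ on $\Omega$.

Fix $\mathbf d\in\Omega$. Consider the random vector that equals $\operatorname{sign}(d_j)\mathbf e_j$ with probability $|d_j|$ and is zero with the remaining probability. Let $\mathbf Y_l\in D_l$ be the average of $l$ independent copies.

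The expectation $\mathbb E\,z_1(\mathbf Y_l)$ is a polynomial in $1/l$ of degree at most $q$, with value $z_1(\mathbf d)$ at zero. To see this, expand a homogeneous part of degree $h$ in the samples and group the terms by which sample indices coincide. A pattern with $t$ distinct indices has weight $l(l-1)\cdots(l-t+1)/l^h$. This is a polynomial in $1/l$ of degree at most $h$. Its value at zero is one if $t=h$, and zero otherwise.

Lemma 4 therefore gives
$$|\mathbb E\,z_1(\mathbf Y_k)-z_1(\mathbf d)|\le81q^3\omega/k.$$
The variable $\mathbf u_i\cdot\mathbf Y_k$ has mean $\mathbf u_i\cdot\mathbf d$ and variance at most $\rho^2/k$. Taylor's theorem gives $|\mathbb E\,z_2(\mathbf Y_k)-z_2(\mathbf d)|\le1/k$.

For $\mathbf y\in\Omega$, Markov's polynomial inequality and the bound on $R'$ show that $t\mapsto z(t\mathbf y)$ has derivative at most $3q^2\omega+2\le2q^3\omega$ in absolute value on $[-1,1]$. Hence the random point $\mathbf Y'=(ks/T)\mathbf Y_k\in D'$ satisfies
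$$|\mathbb E\,z(\mathbf Y')-z(\mathbf d)|\le84q^3\omega/k_0\le\varepsilon\omega/2.$$
It follows that $\omega\le\omega'+\varepsilon\omega/2$, so $\omega\le(1+\varepsilon)\omega'\le2\omega'$. Both claims follow. QED.

**Algorithm 1** Approximation on a coarse grid

Given: a normalized instance of weight at most $\Lambda$, and $\varepsilon$.

1. Set $\varepsilon'=\varepsilon/5$ and form the grid $D'$ for accuracy $\varepsilon'$.
2. For CGP, evaluate $z$ on $D'$ to within $\varepsilon'$ and return a point with the largest computed value.
3. For a training problem, compute each $g_{\mathbf d}(\mathbf x_i)$, $\mathbf d\in D'$, to within $\varepsilon'/\Lambda$. Solve the resulting rational linear program with regularization coefficient $t=1+\varepsilon'$, and return its solution.

**Proof of Theorem 3** For CGP, Lemma 5 bounds the error by $\varepsilon'\omega'+2\varepsilon'\le\varepsilon\max\{1,\max_D|z|\}$.

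For training, let $t\ge1$ and let $\mathbf a$ be feasible in (1) for $D'$ and $t$. Its weight is at most $Cm\le\Lambda$. Applied to $z/t$, Lemma 5 shows that $\mathbf a$ is feasible for $D$ and $(1+\varepsilon')t$. Thus
$$V_{D'}(t)\le V_D((1+\varepsilon')t).$$
The losses are 1-Lipschitz, so rounding changes the objective of any $(\mathbf w,b)$ by at most $\varepsilon'\|\mathbf w\|_1$. The true objective of the output at $t=1$ is therefore at most the optimum of the rounded program. That optimum is at most
$$V_{D'}(1+2\varepsilon')\le V_D\big((1+\varepsilon')(1+2\varepsilon')\big)\le V_D(1+\varepsilon).$$

The running time is polynomial in $|D'|$, $N$, $\log\Lambda$ and $1/\varepsilon$, and so is $N^{O(q^3/\varepsilon)}$. If all $|a_i|\le1$, or $C\le1$, take $\Lambda=m\le N$, which gives $q=O(\log N)$. QED.

## 5 Concluding Remarks

Normalizing the data and bounding the total weight do not remove the NP-hardness of column generation for SSCR. They do allow an approximation scheme, and under Gap-ETH its exponent
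$$\Theta\left(\frac1\varepsilon\Big(\frac{\log\Lambda}{\log\log\Lambda}\Big)^3\right)$$
is optimal among all algorithms, for large $\Lambda$ and small $\varepsilon$. The constants in our reduction are large, so the lower bounds make no numerical prediction for the value $T=100$ used in [14].

Two questions remain. For classification we have determined the cost of an $\varepsilon$-solution, but for the weaker guarantee of a factor $1+\varepsilon$ our bounds match only in $\varepsilon$, and the dependence on $\Lambda$ is open. It would also be useful to find the exact exponent when the range of the data or the budget $L$ grows with the instance.
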